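# On the Shortest Parity Checks of Doubly Transitive Codes of Length $2^m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double transitivity makes linear codes achieve the capacity of the erasure channel, whereas many efficient decoders depend on short parity checks. We study how far these properties are compatible for binary linear codes of length $n=2^m$.

Suppose that such a code is doubly transitive and satisfies one check of weight at most $w$, and put $\kappa=\log n/\log w$. For $\log n\le w\le 2^{(\log n)^{1-\gamma}}$ with fixed $\gamma>0$, we prove that its rate is at most $\kappa^{-(1-o(1))\kappa}$. The exponent is sharp, since Euclidean geometry codes have rate at least $\kappa^{-\kappa}$ when $\log w$ is an integer dividing $m$. At any fixed positive rate, we prove that every check has weight at least $n^{(1/2-o(1))/\log\log n}$. This exponent is optimal up to a factor $O(\log\log\log n)$ for infinitely many lengths. Up to the same factor, it also gives the highest noise level at which polar-like decoding of polynomial size can work for these codes on the binary symmetric channel.

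**Index Terms:** Doubly transitive codes, affine-invariant codes, dual distance, list decoding, permutation decoding.

## I. Introduction

Reed-Muller (RM) codes, extended BCH codes and all other doubly transitive linear codes achieve the capacity of the erasure channel under bitwise decoding [2]. Polar codes [3] achieve capacity with an efficient decoder, which exploits parity checks on small blocks of coordinates. It is natural to ask whether a well-chosen symmetric code can offer such checks too.

Ivanov and Urbanke [1] identified an obstacle. The first-order derivatives of a fully symmetric code asymptotically have at least the rate of the code. When this rate exceeds the capacity of the first synthetic channel, list decoding needs exponentially many paths. They conjectured that permutation decoding also becomes inefficient for long codes. A derivative of order $j$ vanishes exactly when the cosets of a $j$-dimensional subspace are parity checks. Their question therefore leads to one that involves no decoder: how much rate must a doubly transitive code give up to satisfy a single short check?

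Earlier bounds concern very short checks. In a doubly transitive code, one check of weight $w$ yields a local correction procedure [7], so the Katz-Trevisan bound [6] applies. For affine-invariant codes, Ben-Sasson and Sudan [8] bound the dimension by $(\log n)^{w+O(1)}$, and Bhattacharyya and Gopi [9] treat nonlinear codes with a constant number of queries. These bounds say nothing once $w$ is much larger than $\log n$. In the other direction, the lifted codes of Guo, Kopparty and Sudan [10] have rate close to one and checks of weight $n^\varepsilon$. To our knowledge, published results do not exclude doubly transitive codes of constant rate with checks of weight $(\log n)^2$.

In this paper, we determine the exponent of the tradeoff for binary codes of length $2^m$ over most of the range between these results. For example, a check of weight $(\log n)^c$, with fixed $c>1$, limits the dimension to $n^{1-1/c+o(1)}$, and this is attained for infinitely many lengths. At constant rate we raise the lower bound on the dual distance from $\Omega(\log n)$ to $n^{\Omega(1/\log\log n)}$. We then derive the consequences for list and permutation decoding. The main tool is a Plünnecke-type inequality for coordinatewise products of codes. The classification of doubly transitive groups is needed only for codes that are not affine-invariant.

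## II. Background

Logarithms are binary, $[\ell]=\{0,\dots,\ell-1\}$, and $n=2^m$ with $m\ge2$. All codes are linear. The rate of $\mathcal C$ is $R(\mathcal C)$, and $h_2$ is the binary entropy function.

### A. Symmetric codes

A *check* of $\mathcal C$ is a nonzero word of $\mathcal C^\perp$. The smallest weight of a check is $d^\perp(\mathcal C)$, taken to be infinite if there is none. A code is *doubly transitive* if its automorphism group is transitive on ordered pairs of distinct coordinates. It is *affine-invariant* if its coordinates can be labelled by $\mathbb F_n$ so that all maps $x\mapsto ax+b$, $a\ne0$, are automorphisms.

We use the classification of doubly transitive groups in the following form; see [20] and, for Hering's theorem, [21, Appendix 1]. For $m>6$, a doubly transitive group $G$ of degree $2^m$ satisfies one of these conditions.

1. $G$ contains the alternating group.
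2. $p=2^m-1$ is prime and $G$ contains $\mathrm{PSL}(2,p)$ acting on the projective line.
3. $G$ consists of the translations of $\mathbb F_q^a$, $q^a=2^m$, extended by a group $G_0$ transitive on nonzero vectors. Either $a=1$ and $G_0\le\Gamma\mathrm L(1,q)$, or $a\ge2$ and $G_0$ contains $\mathrm{SL}(a,q)$, $\mathrm{Sp}(a,q)$, or, with $a=6$, $G_2(q)$.

### B. Products of codes

Let $F$ be a field and $S$ a nonempty finite set. For codes $A,B\subseteq F^S$, the product $AB$ is the span of the coordinatewise products of their words. We write $A|_T$ for the restriction to $T\subseteq S$. A *unit* is a vector with no zero entry, and $\mathbf 1$ is the all-one vector.

Put $\mathrm{St}(A)=\{x\in F^S:xA\subseteq A\}$. Mirandola and Zémor [16, Theorem 3.3] proved Kneser's inequality for nonzero codes:
$$\dim AB\ge\dim A+\dim B-\dim\mathrm{St}(AB).\tag{1}$$
Moreover, a code with full support is a direct sum of codes on disjoint coordinate sets, each with full support and a one-dimensional stabilizer [16, Lemma 2.10].

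### C. List and permutation decoding

Successive cancellation (SC) decoding [3] recursively decodes the sum of the two halves of a codeword (a minus step) and then one half (a plus step). After $j$ minus steps it sees the parities of $n/2^j$ disjoint blocks of size $2^j$. Its first $n/2^j$ bits are an invertible linear function of these parities.

With dynamic frozen bits [5], the algorithm applies to any linear code. Its list version [4] keeps, after each bit, the $L$ most likely extensions that are prefixes of codewords. Likelihoods treat later bits as uniform, and ties are broken uniformly at random.

A *$(P,L)$-decoder* fixes $P$ arbitrary coordinate permutations in advance, runs the list decoder on each permuted code, and returns one of the final candidates.

## III. Doubly Transitive Codes

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there is $\kappa_0$ with the following property. Let $\mathcal C$ be a doubly transitive binary code of length $2^m$. Let $w\ge\max\{m,d^\perp(\mathcal C)\}$, and suppose that $\kappa=m/\log w\ge\kappa_0$. Then*
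$$R(\mathcal C)\le\left(\frac{(\log\log w)^3}{\kappa}\right)^{(1-\varepsilon)\kappa}\tag{2}$$
*and*
$$R(\mathcal C)\le 2^{-(1/2-\varepsilon)\kappa}\log w.\tag{3}$$

We compare these bounds with known codes. Let $q=2^b$, $k\ge2$ and $1\le c\le b$. Let $\mathcal L(q,k,c)$ consist of the Boolean functions on $\mathbb F_q^k$ whose restriction to every line has degree at most $b-c$ as a function of $b$ bits. This is a lifted code [10], and for $c=1$ it is a Euclidean geometry code. It is invariant under $\mathrm{AGL}(k,q)$ and hence affine-invariant. Every line is a check of weight $q$.

**Proposition 1** (following [10]). *The rate of $\mathcal L(q,k,1)$ is at least $k^{-k}$. If $z=\lceil\log k\rceil+c$ and $b=kz2^{kz}$, the rate of $\mathcal L(q,k,c)$ is at least $1-e^{-k}$.*

**Corollary 1.** *Fix $\gamma>0$. Let $m\to\infty$, $m\le w\le2^{m^{1-\gamma}}$ and $\kappa=m/\log w$. The largest rate of a doubly transitive binary code of length $2^m$ with $d^\perp\le w$ is at most $\kappa^{-(1-o(1))\kappa}$. It is at least $\kappa^{-\kappa}$ if $\log w$ is an integer dividing $m$.*

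Indeed, $\kappa\ge m^\gamma$ gives $\log\log w=\kappa^{o(1)}$ in (2). For $w=m^c$ with fixed $c>1$, the resulting bound on the dimension is $n^{1-1/c+o(1)}$. It is attained by $\mathcal L(2^b,m/b,1)$, where $m$ is the first multiple of $b$ above $2^{b/c}$.

**Corollary 2.** *Fix $R>0$. A doubly transitive binary code of length $n=2^m$ and rate at least $R$ satisfies*
$$d^\perp\ge n^{(1/2-o(1))/\log m}.$$
*The same bound holds for the minimum distance if the rate is at most $1-R$. For infinitely many $m$, there are affine-invariant codes of rate $1-o(1)$ with $d^\perp\le n^{(1+o(1))\log\log m/\log m}$.*

For the first claim, (3) with $w=\max\{m,d^\perp\}$ gives $\kappa\le(2+o(1))\log m$. In particular $w>m$, so $w=d^\perp$. The second claim follows by duality. For the third, take $c=1$ in the second part of Proposition 1, where $m=kb$ satisfies $\log m=(1+o(1))k\log k$.

We deduce Theorem 1 from a statement without symmetry. Let $1\le|S|\le2^\ell$, and let $\xi\in F^S$ be a unit with pairwise distinct entries. For $I\subseteq[\ell]$, put
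$$B(\xi,I)=\prod_{i\in I}\langle\mathbf 1,\xi^{2^i}\rangle,$$
where the empty product is $\langle\mathbf 1\rangle$. This code contains $\mathbf 1$, is spanned by units, and has dimension at most $2^{|I|}$. Polynomial interpolation gives
$$B(\xi,[\ell])=F^S.\tag{4}$$
Take $K$ such vectors $\xi_j$ and independent uniform subsets $I_j\subseteq[\ell]$. Define $\rho(\ell,K)$ as the supremum, over $F$, $S$ and the $\xi_j$, of
$$\Pr\big[B(\xi_1,I_1)\cdots B(\xi_K,I_K)\perp\mathbf 1\big].$$

**Proposition 2.** *For $\ell\ge2$ and $K\ge1$ we have $\rho(\ell,K)\le\ell\,2^{-\lfloor K/2\rfloor}$. For every $\varepsilon\in(0,1/2)$ there is $c_\varepsilon$ such that, if also $K\le2^\ell$,*
$$\rho(\ell,K)\le\big(c_\varepsilon(\log\ell)^2/K\big)^{(1-\varepsilon)K}.$$

Proposition 2 is proved in Section IV. In the next two subsections, $\ell=\lceil\log w\rceil$. Since $w\ge m\ge\kappa$, taking $\kappa_0$ large also makes $m$ and $\ell$ large.

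### A. From a check to a random product

The following lemma builds on the description of affine-invariant codes by binary digits of exponents [12].

**Lemma 1.** *Let $q$ be a power of two and $1\le a\le m\le w$. Let $\mathcal C$ be a binary code on $\mathbb F_q^a$ with a check of weight at most $w$. Suppose that it is invariant under translations and under a group $H\le\mathrm{GL}(a,q)$ such that:*

- *$H$ contains $D_t=\mathrm{diag}(t^{c_1},\dots,t^{c_a})$ for all $t\in\mathbb F_q^*$, where the integers $c_i$ satisfy $1\le c_1\le m$ and $-c_1\le c_i<c_1$ for $i>1$;*
- *either $a=1$, or $H$ is transitive on nonzero vectors.*

*If $h=\lfloor(\log q)/\ell\rfloor-3\ge1$, then $R(\mathcal C)\le\rho(\ell,ah)$.*

*Proof.* Let $\widehat{\mathcal C}$ be the $\mathbb F_q$-span of $\mathcal C$, represented by polynomials of degree less than $q$ in each variable. Let $E\subseteq[q]^a$ be the set of exponents of its leading monomials in graded lexicographic order. Then $|E|=\dim\mathcal C$.

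*Step 1: digits can be deleted.* Write $u\preceq e$ if every binary digit of every $u_i$ is at most the corresponding digit of $e_i$. For $f\in\widehat{\mathcal C}$, expand
$$f(x+y)=\sum_{v\in[q]^a}y^vf_v(x).$$
The functions $y^v$ are linearly independent, so translation invariance gives $f_v\in\widehat{\mathcal C}$. If $f$ has leading monomial $x^e$ and $u\preceq e$, then $f_{e-u}$ has leading monomial $x^u$, by Lucas' theorem. Thus $e\in E$ and $u\preceq e$ imply $u\in E$.

*Step 2: total degrees give monomials.* Suppose that $f\in\widehat{\mathcal C}$ has total degree $d$ with $2c_1d<q-1$. We claim that $x_1^d\in\widehat{\mathcal C}$.

Since $d<q$, the top homogeneous part of $f$ is nonzero at some nonzero vector. After applying an element of $H$, we may assume that the coefficient of $x_1^d$ is nonzero. For $a=1$ this is automatic. The substitution $D_t$ multiplies each monomial of $f$ by $t^j$ for some $|j|\le c_1d$, and $j=c_1d$ only for $x_1^d$. Hence $\sum_{t\ne0}t^{-c_1d}f(D_tx)$ is a nonzero multiple of $x_1^d$.

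*Step 3: projection of the check.* Let $S_0$ be the support of the check. Let $S\subseteq\mathbb F_q$ be the set of values that $x_1$ takes an odd number of times on $S_0$.

We can arrange that $S\ne\emptyset$. This is clear for $a=1$. Otherwise, fix $s_0\in S_0$. Under a uniform element of $H$, any other point receives the same first coordinate as $s_0$ with probability less than $1/q$. Since $w<q$, some element of $H$ separates $s_0$ from all other points of $S_0$. After a translation, also $0\notin S$. Now $x_1^d\in\widehat{\mathcal C}$ implies $\sum_{s\in S}s^d=0$.

*Step 4: counting.* Choose $e\in[q]^a$ uniformly, and cut the lowest $h\ell$ digits of each $e_i$ into $h$ consecutive windows. The positions of the ones give independent uniform sets $I_{ij}\subseteq[\ell]$, for $1\le i\le a$ and $j\in[h]$. Put $\xi_j(s)=s^{2^{j\ell}}$, a unit with distinct entries.

The product of the codes $B(\xi_j,I_{ij})$ is spanned by vectors $(s^d)_{s\in S}$, where $d=\sum_iu_i$, $u\preceq e$ and $u_i<2^{h\ell}$. As $2m^2\le2^{3\ell}$, such degrees satisfy
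$$2c_1d\le2m^2(2^{h\ell}-1)<q-1.$$
If $e\in E$, Steps 1–3 show that the product is orthogonal to $\mathbf 1$. Finally, $\Pr[e\in E]=R(\mathcal C)$. ∎

### B. Proof of Theorem 1

Since $\kappa^\kappa\le w^\kappa=n$, codes of dimension at most two satisfy (2) and (3) for large $\kappa_0$. We show that in all other cases
$$R(\mathcal C)\le\rho(\ell,K)\quad\text{for some }K\text{ with }\ m/\ell-4\sqrt\kappa\le K\le m.\tag{5}$$

*Affine-invariant codes.* Lemma 1 with $a=c_1=1$ gives (5). For the remaining codes we follow the classification.

*Alternating group.* The given check is not constant. Adding its image under a suitable 3-cycle gives a check of weight two. Then all pairs are checks, so $\dim\mathcal C\le1$.

*$\mathrm{PSL}(2,p)$.* Move the check away from the point $\infty$ and puncture $\mathcal C^\perp$ there. The result is a cyclic code of length $p$ whose set of zeros is invariant under multiplication by nonzero squares. It therefore either has dimension at least $p-1$ or lies in a quadratic residue code. The second option contradicts the square-root bound $d\ge\sqrt p$ [22, Ch. 16], because $w<\sqrt p$. Hence $\dim\mathcal C\le2$.

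*Affine groups.* The hypotheses on $H$ in Lemma 1 hold as follows.

- If $G_0\le\Gamma\mathrm L(1,n)$, then $G_0\cap\mathbb F_n^*$ has order at least $(n-1)/m$. Take $a=1$, and let $c_1\le m$ be its index in $\mathbb F_n^*$.
- For $\mathrm{SL}(a,q)$, use the exponents $(1,-1,0,\dots,0)$.
- The group $\mathrm{Sp}(a,q)$ contains $\mathrm{SL}(2,q^{a/2})$ in its natural action, so it reduces to the preceding case in dimension two.
- The group $G_2(q)$ is transitive on nonzero vectors and contains $\mathrm{SL}(3,q)$, acting on the sum of its natural module and the dual. Use $(2,-1,-1,-2,1,1)$.

If $a\le\sqrt\kappa$, then $h\ge1$ for large $\kappa_0$. Lemma 1 gives (5), since $ah\ge m/\ell-4a$.

Only $\mathrm{SL}(a,q)$ with $a>\sqrt\kappa$ remains. Fix $s_0$ in the support $S_0$ of the check. There are more than $w$ one-dimensional $\mathbb F_q$-subspaces, so we can choose one, $U$, containing no $s-s_0$ with $s\in S_0\setminus\{s_0\}$. Let $\mathcal C^U$ consist of the codewords constant on cosets of $U$, viewed as a code on $\mathbb F_q^a/U$. Summing the check over cosets gives a check of $\mathcal C^U$ of weight at most $w$.

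On a translation-invariant binary code, the map $f(x)\mapsto f(x)+f(x+y)$ has square zero. Its kernel is translation-invariant and has at least half the dimension. Applying this along a binary basis of $U$ gives $R(\mathcal C^U)\ge R(\mathcal C)$.

The stabilizer of $U$ induces $\mathrm{GL}(a-1,q)$ on the quotient, so $\mathcal C^U$ is affine-invariant of length $q^{a-1}$. Lemma 1 over $\mathbb F_{q^{a-1}}$ gives $K\ge m/\ell-\sqrt\kappa-4$. This completes (5).

To finish, note that $K\le m\le2^\ell$, and that $K\ge(1-\varepsilon/2)\kappa$ for large $\kappa_0$. The first bound of Proposition 2 gives (3). For (2), we may assume $(\log\log w)^3<\kappa$. Apply the second bound with $\varepsilon/2$, and use $c_{\varepsilon/2}(\log\ell)^2/K\le(\log\log w)^3/\kappa$. ∎

### C. Proof of Proposition 1

The code is defined by binary linear constraints, so its dimension equals that of the space of $\mathbb F_q$-valued solutions. For $c=1$, the constraints say that all line sums vanish. Polynomials of total degree at most $q-2$ satisfy them, which gives dimension at least $\binom{q-2+k}{k}\ge(q/k)^k$.

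For the second claim, consider $x^e$ with $e\in[q]^k$. Suppose that every $e_i$ has zero digits in positions $j,\dots,j+z-1$. On a line with parameter $y$, this monomial is a combination of powers $y^d$ with
$$d=\sum_iu_i-t(q-1)\in[q],\qquad u\preceq e,\quad 0\le t<k.$$
Modulo $2^{j+z}$, the exponent $d$ is at most $k(2^j-1)+k-1<2^{j+z-c}$. So $d$ has at least $c$ zero digits, and $y^d$ is a product of at most $b-c$ additive functions. Thus $x^e$ satisfies the constraints.

For uniform $e$, each of the $b/z$ disjoint runs of $z$ positions has the assumed property independently with probability $2^{-kz}$. All of them fail with probability at most $e^{-k}$. ∎

## IV. Random Products of Codes

When $S$ is an additive subgroup, the first bound of Proposition 2 resembles Karger's sampling theorem for matroids with many disjoint bases [17]. There, a random half of each basis halves the expected corank. For arbitrary $S$ we need a replacement for the corank.

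Let $A\subseteq F^S$ have full support. A *profile* of $A$ is a vector $\delta_s=\Pr[s\in\beta]$, where $\beta$ is a random information set of $A$ with any distribution.

**Definition 1.** The *deficiency* of $A$ is
$$\Phi(A)=\min_\delta\frac1{|S|}\sum_{s\in S}\log\frac1{\delta_s},$$
where the minimum is over profiles. A minimizer is denoted by $\delta^A$.

This is an instance of the entropy of a convex corner [19], and $\delta^A$ is Fujishige's lexicographically optimal base [18]. Full support ensures that its entries are positive. Since $\sum_s\delta_s=\dim A$, Jensen's inequality gives
$$\dim A\ge|S|\,2^{-\Phi(A)}.\tag{6}$$
Also $\Phi(\langle\mathbf 1\rangle)=\log|S|$. Enlarging $A$ cannot increase $\Phi$, because information sets extend.

**Proposition 3.** *Let $A\subseteq F^S$ have full support. If $B_0,\dots,B_r$ are spanned by units and $B_0B_1\cdots B_r=F^S$, then*
$$\Phi(A)\le\log\dim B_0+\sum_{j=1}^r\big(\Phi(A)-\Phi(AB_j)\big).$$

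The proof combines Petridis' argument for Plünnecke's inequality [13] with the tensor power method [15]. Lecouvey [14] earlier adapted Petridis' argument to dimensions in field extensions and division rings. In $F^S$ a subcode can have small support, and the deficiency accounts for this.

### A. Two lemmas

**Lemma 2.** *For $s\in S^N$, put $\delta^A(s)=\prod_i\delta^A_{s_i}$. Every nonempty $T\subseteq S^N$ satisfies*
$$\sum_{s\in T}\delta^A(s)\le\dim A^{\otimes N}|_T\le|S|^N\max_{s\in T}\delta^A(s).$$

*Proof.* Write $\delta=\delta^A$, and let $\beta$ be a random information set with this profile. The Cartesian product of $N$ independent copies of $\beta$ is an information set of $A^{\otimes N}$. The expected size of its intersection with $T$ gives the lower bound.

By first-order optimality, $\delta$ maximizes $y\mapsto\sum_sy_s/\delta_s$ over profiles. So every possible value of $\beta$ is an information set of maximum weight for the weights $1/\delta_s$. By the greedy characterization of such sets, $\beta$ meets each $S_u=\{s:\delta_s\le u\}$ in an information set of $A|_{S_u}$. Thus $|\beta\cap S_u|$ is constant and equals its mean. It follows that $\beta$ contains exactly a fraction $u$ of each level set $\{s:\delta_s=u\}$.

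Fix such a $\beta$, and let $(a_b)_{b\in\beta}$ be the corresponding systematic basis of $A$. The word $a_b$ vanishes on $\beta\cap\{s:\delta_s<\delta_b\}$, hence on all of $\{s:\delta_s<\delta_b\}$. Put $u=\max_{s\in T}\delta(s)$. The word $a_{b_1}\otimes\dots\otimes a_{b_N}$ then vanishes on $T$ unless $\delta(b)\le u$. By the level-set property, the number of such $b\in\beta^N$ is
$$\sum_{s\in S^N:\ \delta(s)\le u}\delta(s)\le u|S|^N.\qquad∎$$

**Lemma 3.** *Let $X\subseteq F^T$ be nonzero. Let $B_1,\dots,B_r$ be nonzero codes spanned by units, with $\dim XB_j\le\gamma_j\dim X$. Then some nonzero subcode $Z\subseteq X$ satisfies*
$$\dim ZB_1\cdots B_r\le\dim Z\cdot\prod_j(2r\gamma_j).$$

*Proof.* Put $\psi_j(Y)=\dim YB_j-2r\gamma_j\dim Y$. This function is unchanged when $Y$ is multiplied by a unit. Since $(Y\cap Y')B_j\subseteq YB_j\cap Y'B_j$, it satisfies
$$\psi_j(Y+Y')+\psi_j(Y\cap Y')\le\psi_j(Y)+\psi_j(Y').$$

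Start with $Z=X$. While there are $j$ and $Y\subseteq Z$ with $\psi_j(Y)<\psi_j(Z)$, replace $Z$ by $Y$. Such a step lowers $\dim ZB_j$ by more than $2r\gamma_j$ times the loss in $\dim Z$. The steps with index $j$ therefore lose at most $\dim X/(2r)$ dimensions in total. The process ends with $Z\ne0$ and $\psi_j(Z)\le\psi_j(Y)$ for all $j$ and all $Y\subseteq Z$.

For any code $Y$ and unit $v$, we now have
$$\psi_j(Y+vZ)\le\psi_j(Y)+\psi_j(Z)-\psi_j(v^{-1}Y\cap Z)\le\psi_j(Y).$$
Starting from $Y=0$, this shows that $\psi_j(ZD)\le0$ for every $D$ spanned by units. Take $D=B_1\cdots B_{j-1}$ for $j=1,\dots,r$ in turn. ∎

### B. Proof of Proposition 3

Write $\Phi=\Phi(A)$, $\Phi_j=\Phi(AB_j)$ and $M=|S|^N$. Fix $\zeta>0$ and put $u=2^{-N(\Phi-\zeta)}$. Let $T_0$ consist of the $s\in S^N$ such that
$$2^{-N(\Phi+\zeta)}\le\delta^A(s)\le u,\qquad\delta^{AB_j}(s)\le2^{-N(\Phi_j-\zeta)}\quad(1\le j\le r).$$
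By the law of large numbers, $|T_0|\ge M/2$ for large $N$.

Choose $T\subseteq T_0$ to minimize $\dim A^{\otimes N}|_T-4u|T|$. By Lemma 2, the value at $T_0$ is at most $-uM$. Hence $|T|\ge M/4$.

Put $X=A^{\otimes N}|_T$ and $B'_j=B_j^{\otimes N}|_T$, so that $XB'_j=(AB_j)^{\otimes N}|_T$. Lemma 2 gives
$$\dim X\ge\tfrac M4\,2^{-N(\Phi+\zeta)},\qquad\dim XB'_j\le M2^{-N(\Phi_j-\zeta)}.$$
Apply Lemma 3 with $\gamma_j=4\cdot2^{N(\Phi-\Phi_j+2\zeta)}$, and let $U$ be the support of the resulting subcode $Z$.

Deleting $U$ from $T$ lowers the dimension of $X$ by at least $\dim Z$. The choice of $T$ therefore gives $\dim Z\le4u|U|$. On the other hand, $B'_0\cdots B'_r=F^T$, so $ZB'_0\cdots B'_r$ has dimension $|U|$. Consequently,
$$\frac{\dim Z}{4u}\le|U|\le(\dim B_0)^N\dim Z\prod_{j=1}^r(2r\gamma_j).$$
Cancel $\dim Z$, take logarithms and divide by $N$. Letting $N\to\infty$ and then $\zeta\to0$ proves the claim. ∎

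### C. The effect of one random factor

For $\eta\in(0,1/4)$, put $r=\lceil\eta^{-1}\ln\ell\rceil+1$ and $\theta=(1-\eta)(1-h_2(\eta))$.

**Lemma 4.** *Let $A$ have full support, let $\xi$ be as in (4), and put $\Delta(I)=\Phi(A)-\Phi(A\,B(\xi,I))$. For uniform $I\subseteq[\ell]$,*
$$\mathbb E\,\Delta(I)\ge\Phi(A)/2,\qquad\Pr\big[\Delta(I)\le\eta\Phi(A)/r\big]\le2^{-\theta\Phi(A)}.$$

*Proof.* By (4) and Proposition 3 with $B_0=\langle\mathbf 1\rangle$, we have $\Delta(I)+\Delta([\ell]\setminus I)\ge\Phi(A)$. Averaging gives the first claim.

Let $\mathcal F$ be the family of sets in the second claim. It contains $\emptyset$, so we can write $|\mathcal F|=2^{\ell-\alpha}$. Let $I_0$ be the set of digits that occur in less than a fraction $\eta$ of its members. Subadditivity of entropy gives $\alpha\ge(1-h_2(\eta))|I_0|$.

The expected number of digits outside $I_0$ missed by $r$ independent uniform members of $\mathcal F$ is at most $\ell(1-\eta)^r<1$. Thus there are $I_1,\dots,I_r\in\mathcal F$ with $I_0\cup\dots\cup I_r=[\ell]$. By (4), Proposition 3 applies to $B_j=B(\xi,I_j)$ and gives $\Phi(A)\le|I_0|+\eta\Phi(A)$. Hence $\alpha\ge\theta\Phi(A)$. ∎

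**Lemma 5.** *Suppose that each of $A_1,\dots,A_t\subseteq F^S$ contains $\mathbf 1$ and a vector with distinct entries. If $A_1\cdots A_t\perp\mathbf 1$, then $\sum_j\dim A_j\le2|S|$.*

*Proof.* Decompose the product as in Section II-B, and let $T$ be the support of one component. Orthogonality to $\mathbf 1$ excludes $|T|=1$, so $\dim A_j|_T\ge2$ for all $j$. On $T$, the stabilizer of any partial product lies in that of the full product and is therefore one-dimensional. Repeated use of (1) gives
$$|T|\ge1+\sum_j(\dim A_j|_T-1)\ge\tfrac12\sum_j\dim A_j|_T.$$
Sum over the components. ∎

### D. Proof of Proposition 2

*First bound.* Let $A$ and $A'$ be the products of two disjoint collections of $\lfloor K/2\rfloor$ factors. The initial deficiency is at most $\ell$, so Lemma 4 bounds both expected deficiencies by $\ell\,2^{-\lfloor K/2\rfloor}$.

If the full product is orthogonal to $\mathbf 1$, then $A\perp A'$ and $\dim A+\dim A'\le|S|$. By (6), this gives $2^{-\Phi(A)}+2^{-\Phi(A')}\le1$, and hence $\Phi(A)+\Phi(A')\ge2$. Markov's inequality proves the bound.

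*Second bound.* Choose $\eta$ so that $(1-\eta)^3\theta\ge1-\varepsilon$, and put
$$g_0=\lceil(r/\eta)\ln\ell\rceil+1,\qquad g=\lceil g_0/\eta\rceil,\qquad t=\lfloor K/g\rfloor.$$
Then $g=O_\varepsilon((\log\ell)^2)$. The bound is trivial unless $K\ge c_\varepsilon(\log\ell)^2$, so by enlarging $c_\varepsilon$ we may assume $t\ge4/\eta$. It follows that $tg\ge(1-\eta)K$ and that $\tau=\log(\eta t/2)$ lies between $1$ and $\ell$.

Form $t$ disjoint batches of $g$ factors. Within each batch, multiply the factors in order, starting from $\langle\mathbf 1\rangle$. Let $\Phi$ be the deficiency just before a given factor. Call the factor *stalled* if its digit set is empty, or if $\Phi\ge\tau$ and the factor lowers the deficiency by at most $\eta\Phi/r$.

Conditionally on all previous factors, a stall has probability at most $2^{-\theta\tau}$. For $\Phi\ge\tau$ this is Lemma 4. For $\Phi<\tau$ the probability is $2^{-\ell}$.

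Call a batch *good* if at least $g_0$ of its factors are not stalled. Its final deficiency is below $\tau$, since otherwise those factors would bring it down to at most $\ell(1-\eta/r)^{g_0}<1$. By (6), the product of a good batch has dimension at least $2|S|/(\eta t)$. It also contains some $\xi_j^{2^i}$.

In characteristic two, this last vector has distinct entries. In another characteristic it need not, so **we prove and use the second bound only with the supremum defining $\rho$ restricted to fields of characteristic two**. Lemma 1 produces only such fields, so Theorem 1 is unaffected.

Suppose that the full product is orthogonal to $\mathbf 1$. So is the product of the good batches, because every factor contains $\mathbf 1$. Lemma 5 then shows that at most $\eta t$ batches are good. The number of stalls is therefore at least
$$(1-\eta)t(g-g_0)\ge(1-\eta)^3K.$$
A union bound over their positions gives probability at most $2^K2^{-(1-\varepsilon)\tau K}$. Since $2^\tau=\Omega_\varepsilon(K/(\log\ell)^2)$, the claim follows. ∎

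## V. Decoding Efficiency

We consider the binary symmetric channel with crossover probability $p$. Put $\sigma=n^{1/\log m}$, which grows faster than every power of $m$.

**Proposition 4.** *Fix $R>0$ and $\varepsilon\in(0,1/2)$, and let $m$ be large. Let $\mathcal C$ be a doubly transitive binary code of length $2^m$ and rate at least $R$. If $\sigma^{-(1/2-\varepsilon)}\le p\le1/2$, every $(P,L)$-decoder succeeds with probability at most*
$$P(L+1)\,2^{-\lfloor\sigma^{\varepsilon/4}\rfloor}.$$

**Proposition 5.** *For infinitely many $m$, there are affine-invariant binary codes of length $2^m$ and rate $1-o(1)$ whose block error probability under SC decoding tends to zero for all $p\le\sigma^{-(4+o(1))\log\log m}$.*

In the range of Proposition 4, even a polynomial list combined with all $2^{O(m^2)}$ affine permutations fails.

### A. Proof of Proposition 4

Put $\nu=\lfloor\sigma^{\varepsilon/4}\rfloor$, and choose $j$ with $\sigma^{1/2-3\varepsilon/4}\le2^j<2\sigma^{1/2-3\varepsilon/4}$. Fix one permutation, and let $\mathcal D$ be the code of block parities after $j$ minus steps. By Corollary 2, $\nu2^j<\min\{d^\perp,n\}$. Any $\nu$ block parities are therefore linearly independent on $\mathcal C$, so $|\mathcal D|\ge2^\nu$.

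View the channel as marking each position independently with probability $2p$ and replacing the marked bits by uniform bits. The probability that some block has no mark is at most $n\exp(-2\sigma^{\varepsilon/4})\le2^{-\nu}$.

Condition on a set of marks that meets every block. For $y\in\mathcal D$, choose a vector supported on the marks whose block parities are $y$. Adding it to the received word preserves the conditional distribution of that word. Through the first $n/2^j$ bits, it translates the path likelihoods by a valid prefix. Valid prefixes form a linear space, so the distribution of the list of block parities is invariant under translation by $y$.

All words of $\mathcal D$ are thus equally likely to be on the list. The correct one survives with probability at most $L2^{-\nu}$. Add the probability of an unmarked block and sum over the $P$ permutations. ∎

### B. Proof of Proposition 5

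Take $\mathcal L(q,k,c)$ with $c=\lceil\log k\rceil+4$ and $b$ as in Proposition 1, and let $k\to\infty$. The rate tends to one. Also $\log m=(2+o(1))k\log k$, so $q^{-2}=\sigma^{-(4+o(1))\log\log m}$.

Order the binary variables so that the first $b$ recursion levels act on the $q^{k-1}$ lines parallel to the first axis. By symmetry, assume that the zero word is sent. For $0<p\le q^{-2}$, the probability that one of these lines contains at least $k$ errors is at most $q^{k-1}(qp)^k\le1/q$. Suppose that none does.

The channel log-likelihood ratios are $\Lambda_s=\pm\Lambda$, where $\Lambda=\log((1-p)/p)\ge3b/2$. As long as earlier decisions are correct, a plus step adds two ratios, and a minus step returns
$$\log\frac{1+2^{x+y}}{2^x+2^y}\ge\min\{x,y\}-1.$$
By induction, after the first $b$ levels of a branch with $j$ plus steps, each ratio is at least a sum of $\Lambda_s-b$ over $2^j$ distinct positions of one line.

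If $j<c$, the branch carries sums over binary affine subspaces of dimension greater than $b-c$ inside a line. These vanish on every codeword, so all its bits are frozen to zero.

If $j\ge c$, each ratio is at least
$$16k(\Lambda-b)-2k\Lambda\ge3k\Lambda>m.$$
Each of the remaining $m-b$ levels lowers the minimum by at most one. All decisions on this branch are therefore correct, and the block error probability is at most $1/q$. ∎

## VI. Discussion

Theorem 1 assumes a single check, with no condition on its shape or on the minimum distance of the code. In the language of [1], it shows that a doubly transitive binary code of length $2^m$ and fixed positive rate has no vanishing derivative along fewer than $(1/2-o(1))m/\log m$ independent directions. It also shows that these codes cannot reach the locality $\exp(\widetilde O(\sqrt{\log n}))$ attained by high-rate locally correctable codes without a symmetry requirement [11].

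At constant rate, our upper and lower exponents differ by a factor of order $\log\log\log n$, and we have not closed this gap. It arises because each batch in Section IV-D uses about $(\log\ell)^2$ factors before Kneser's inequality is applied. We expect lifted codes to give the correct order. Lengths other than $2^m$ involve further doubly transitive groups and are not treated. Proposition 5 is asymptotic and makes no claim about practical lengths.

## VII. Conclusion

We studied the rate that a doubly transitive binary code of length $2^m$ must give up to satisfy one short parity check. For check weights from $\log n$ to $2^{(\log n)^{1-\gamma}}$, Euclidean geometry codes have the optimal rate exponent at the parameters where they exist. At constant rate, the shortest possible check has weight $n^{1/(\log\log n)^{1-o(1)}}$ along infinitely many lengths. The reciprocal scale describes the highest noise level that polar-like decoders of polynomial size can tolerate.
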